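# Discount Mismatch and Non-Convergence in Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient method is meant to climb the expected discounted return. Most implementations do something else: they discount future rewards, but give every visited state the same weight. The resulting update is not the gradient of any function. It is known to find an optimal policy when the policy is tabular, but it has remained open whether it converges under function approximation. In this paper, we show that it need not converge, even when every stochastic policy with full support can be represented, all values are exact, and the features are arbitrarily close to one-hot. Specifically, we establish a sharp threshold for log-linear policies with discount factor $\gamma$ and at most $m$ actions per state. If $\gamma\le 1/m$, then the update finds an optimal policy whenever the Gram matrix of the features is within $1/(20m^2)$ of the identity. If $\gamma>1/m$, then no positive tolerance suffices: there are instances in which the value of a state swings forever between nearly the best and nearly the worst possible, from an open set of initial parameters. The exact gradient finds an optimal policy in the same instances. Both sides of the threshold hold for the expected dynamics and for the algorithm that samples episodes.

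## 1 Introduction

This section describes the problem, places it in the literature, and summarises our results.

### 1.1 Background and Context

Policy gradient methods adjust a policy by making actions more likely when they are followed by a high return (Williams, 1992). For a discounted objective, the policy gradient theorem uses the discount factor $\gamma$ twice (Sutton et al., 2000). Rewards that follow an action are discounted, and the contribution of the action at time $t$ is multiplied by $\gamma^t$. Common implementations, including those of A3C and PPO, keep the first use and drop the second (see Nota and Thomas, 2020). We call the result the *mismatched update*.

The usual convergence argument for a gradient method is that its objective increases. The mismatched update has no objective, so this argument is unavailable. Nonetheless, the update is sound for tabular policies. There, each state is improved separately, and the weight of a state only affects how quickly this happens.

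It is natural to hope that this reasoning extends to rich policy classes. The known example of a poor fixed point forces two states to share a policy, so that one must be traded against the other. If the policy can be chosen freely in every state, then no such trade is needed, and every fixed point is optimal. If the features are also nearly orthogonal, then learning in one state barely affects any other. We determine when this hope is justified.

### 1.2 Related Work

Baxter and Bartlett (2001) treat the mismatched update as an approximation to the gradient of the average reward, with an error that is small if $1/(1-\gamma)$ is large relative to the mixing time. Thomas (2014) points out the missing factor in natural actor-critic algorithms. The closest earlier work is Nota and Thomas (2020), who prove that the update is not a gradient field, and give an example in which it leads to the worst available policy. Neither result decides whether the update converges. Nota (2022) proves convergence when $\gamma$ is raised towards $1$ during training. By contrast, we keep $\gamma$ fixed. To our knowledge, ours are the first examples in which the update fails to converge.

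For tabular softmax policies, Agarwal et al. (2021) show that the exact gradient finds an optimal policy. Laroche and Tachet des Combes (2021), Zhang et al. (2022), and Wang et al. (2025) obtain optimality under mismatched state weights. For other policy classes, Wang et al. bound the bias of the update. We extend the tabular guarantee to a neighbourhood of the tabular features, and identify exactly when that neighbourhood can be chosen independently of the environment. Mei et al. (2023) give conditions on linear features under which the exact gradient succeeds in bandits, where no mismatch arises.

Oscillation is also known for methods that approximate the value function (e.g. Gordon, 1996). Our examples have no approximation error in either the values or the policy class.

Several ingredients of our proofs have precedents. Agarwal et al. (2021) use the fact that softmax updates conserve the sum of the logits. Eliminating the action with the largest optimality gap is a standard step in the analysis of policy iteration (Ye, 2011; Scherrer, 2016). Our first example reduces to gradient play in matching pennies, whose cycling is well known (Singh et al., 2000). Our main example uses a cancellation that is exact for one discount factor and fails for another. Skalse and Abate (2024) use such a cancellation for rewards, whereas we use it for transitions.

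### 1.3 Contributions and Structure of This Article

Section 2 fixes notation. In Section 3, we define nearly tabular features, and show that they still eliminate persistently inferior actions. In Section 4, we prove convergence for $\gamma\le1/m$, and for any $\gamma$ when the mismatch is suitably bounded. In Section 5, we give a six-state example that cycles for every $\gamma$, followed by our main result, which is that nearly tabular features can fail for every $\gamma>1/m$. Section 6 discusses consequences and limitations. All proofs are in Appendix A.

## 2 Technical Background

Here we state our assumptions about the environment and define the algorithms.

### 2.1 Reinforcement Learning

A *Markov decision process* (MDP) has a finite set of states $\mathcal S$, finite non-empty action sets $\mathcal A(s)$, transition probabilities $P(s'\mid s,a)$, rewards $r(s,a)$, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. Transition probabilities may sum to less than one, and the missing mass ends the episode. Throughout, $m\ge2$ is an upper bound on $|\mathcal A(s)|$.

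We assume that $\mu$ has full support, and that episodes end almost surely under every stationary policy. By compactness, the probability of ending within $|\mathcal S|$ steps is then bounded below over all policies and starting states. The episode length $H$ therefore has uniformly geometric tails.

We write $V^\pi$, $Q^\pi$, and $A^\pi=Q^\pi-V^\pi$ for the discounted value, action-value, and advantage functions, and $V^\star,Q^\star$ for the optimal ones. The objective is $J(\pi)=\sum_s\mu(s)V^\pi(s)$. The undiscounted and discounted visit counts are

$$
d^\pi(s)=\mathbb E_\pi\sum_{t<H}\mathbf 1[s_t=s],\qquad d_\gamma^\pi(s)=\mathbb E_\pi\sum_{t<H}\gamma^t\mathbf 1[s_t=s].
$$

In a given MDP, both are bounded above and away from zero, uniformly in $\pi$.

### 2.2 Policy Gradient Methods

Given feature vectors $\phi(s,a)$, the *log-linear policy* with parameter $\theta$ is $\pi_\theta(a\mid s)\propto\exp(\phi(s,a)\cdot\theta)$. If $\Phi$ is the matrix whose rows are the features, then $z=\Phi\theta$ is the vector of *logits*.

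For an episode drawn from $\pi=\pi_\theta$, let

$$
\hat F=\sum_{t<H}\nabla_\theta\log\pi_\theta(a_t\mid s_t)\sum_{t\le t'<H}\gamma^{t'-t}r(s_{t'},a_{t'}).
$$

The *mismatched update* is its expectation,

$$
F(\theta)=\Phi^\top g(\pi_\theta),\qquad g(\pi)(s,a)=d^\pi(s)\,\pi(a\mid s)\,A^\pi(s,a). \tag{1}
$$

Multiplying the $t$-th term of $\hat F$ by $\gamma^t$ replaces $d^\pi$ by $d^\pi_\gamma$ in (1), and gives the *exact gradient* $\nabla_\theta J$.

For either update, the *flow* is $\dot\theta=F(\theta)$. The *sampled algorithm* is $\theta_{k+1}=\theta_k+\alpha_k\hat F_k$, with a fresh episode at each step. The step sizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

## 3 Definitions and Basic Tools

We next formalise what it means for the tabular guarantee to be robust. We also introduce a device for treating the flow and the sampled algorithm together.

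### 3.1 Nearly Tabular Features

**Definition 1.** Let $K=\Phi\Phi^\top$ and $0\le\varepsilon<1$. The features are *$\varepsilon$-tabular* if every row of $K-I$ has $\ell_1$-norm at most $\varepsilon$.

One-hot features are $0$-tabular. If the features are $\varepsilon$-tabular, then $K$ is invertible, so every policy with full support can be represented. Conversely, any symmetric $K$ that meets the condition arises from $\Phi=K^{1/2}$, which is within $\varepsilon$ of the identity in operator norm.

**Definition 2.** A run *succeeds* if $V^\pi(s)\to V^\star(s)$ along the run, for every $s$. The mismatched update is *robust to feature overlap* at $(\gamma,m)$ if there is an $\varepsilon>0$ such that its flow succeeds for every MDP with discount $\gamma$ and at most $m$ actions per state, all $\varepsilon$-tabular features, and every initial parameter.

### 3.2 Trajectories

It is convenient to use the coordinates $u=K^{-1}\Phi\theta$. In these coordinates, the flow is $\dot u=g(\pi)$ and the logits are $Ku$. We will allow a bounded error in the second relation.

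**Definition 3.** An *$\omega$-trajectory* consists of a Lipschitz path $u(\tau)$ and a measurable path of logits $z(\tau)$, for $\tau\ge0$, such that

1. $\dot u(\tau)=g(\pi_\tau)$ almost everywhere, where $\pi_\tau$ is the policy with logits $z(\tau)$, and
2. $\|z(\tau)-Ku(\tau)\|_\infty\le\omega$ for all $\tau$.

It *starts at* $\theta$ if $u(0)=K^{-1}\Phi\theta$.

Since $\sum_a g(\pi)(s,a)=0$, the sum $\sum_a u(s,a)$ is constant along a trajectory, for each $s$.

### 3.3 Intermediate Results

The following two lemmas hold for both updates.

**Lemma 4.** *Let the features be $\varepsilon$-tabular. Every solution of the flow is a $0$-trajectory. The policies of the sampled algorithm, with $\pi_{\theta_k}$ held for time $\alpha_k$, almost surely form an $\omega$-trajectory starting at $\theta_0$. Here $\omega$ is random, and $\mathbb E\,\omega^2\le C\sum_k\alpha_k^2$ for a constant $C$ that depends only on the MDP.*

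**Lemma 5.** *Let the features be $\varepsilon$-tabular with $\varepsilon\le1/(20m^2)$, and consider an $\omega$-trajectory. Suppose $\mathcal A(s)$ is split into non-empty sets $G$ and $B$, and that for some $c_0>0$ and all large $\tau$,*

$$
Q^{\pi_\tau}(s,a)-Q^{\pi_\tau}(s,b)\ge c_0\qquad\text{for all }a\in G,\ b\in B.
$$

*Then $\pi_\tau(B\mid s)\to0$.*

Lemma 5 does not require the values to converge, and the order of the actions within $G$ or $B$ may change forever. Intuitively, all coordinates of $u$ grow at most like $\log\tau$, so the interference from other states is of order $\varepsilon\log\tau$. The coordinates in $B$ fall by a fixed multiple of $\log\tau$, which outweighs this interference.

## 4 Convergence

In this section, we give two conditions under which nearly tabular features are safe.

### 4.1 Small Discount Factors

**Theorem 6.** *Let $\gamma\le1/m$, and let the features be $\varepsilon$-tabular with $\varepsilon\le1/(20m^2)$. Then every $\omega$-trajectory of the mismatched update succeeds. In particular, from every initial parameter, the flow succeeds and the sampled algorithm succeeds almost surely.*

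The tolerance does not depend on the number of states, the episode length, or the size of the mismatch. To see where $1/m$ comes from, let $\Delta$ be the largest optimality gap of an action that is still in use. In its state, two consecutive actions differ in optimal value by at least $\Delta/(m-1)$. Future mistakes change an action value by less than $\gamma\Delta/(1-\gamma)$. For $\gamma\le1/m$, they cannot reverse the order of these two actions, and Lemma 5 applies.

### 4.2 Bounded Mismatch

Let $\kappa=\max_{\pi,s}d^\pi(s)/d^\pi_\gamma(s)$ be the *mismatch ratio* of the MDP.

**Theorem 7.** *Let $\gamma\in(0,1)$, and let the features be $\varepsilon$-tabular with $\varepsilon\le1/(20m^2)$. Then the exact gradient succeeds from every initial parameter. If $\varepsilon^2\kappa<1$, then so does the mismatched update. Both statements hold for the flow, and almost surely for the sampled algorithm.*

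Thus each fixed MDP tolerates some overlap. Moreover, any failure with $\varepsilon\le1/(20m^2)$ is repaired by restoring the factor $\gamma^t$.

## 5 Non-Convergence

We now turn to negative results. We begin with a small example in which parameters are shared outright, and then treat nearly tabular features.

### 5.1 Shared Parameters

**Proposition 8.** *For every $\gamma\in(0,1)$, there is an MDP with six states, two actions, and episodes of length at most two, together with features in $\mathbb R^2$, such that every solution of the mismatched flow other than $\theta=0$ is periodic, with non-constant expected return.*

This rules out a general convergence theorem at any fixed $\gamma$. However, the example relies on a restricted policy class, and its orbits surround a fixed point. A fully expressive class has no fixed points unless all policies are optimal, so a different mechanism is needed there.

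### 5.2 Nearly Tabular Features

**Theorem 9.** *Let $m\ge2$, $\gamma\in(1/m,1)$, and $\varepsilon\in(0,1)$. There is an MDP with discount $\gamma$, at most $m$ actions per state, and rewards in $[-m,m]$, together with $\varepsilon$-tabular features and a non-empty open set $\Theta$, such that every $1$-trajectory of the mismatched update that starts in $\Theta$ has the following properties.*

1. *At all times, $\max_s\,(V^\star(s)-V^{\pi_\tau}(s))\ge1/2$.*
2. *For some state $s$, the value $V^{\pi_\tau}(s)$ comes within $\varepsilon$ of each of $\max_\pi V^\pi(s)$ and $\min_\pi V^\pi(s)$ at arbitrarily late times. These extremes differ by more than $1$.*
3. *The expected undiscounted return of an episode does not converge.*

*The number of states depends only on $m$.*

By Lemma 4 and Markov's inequality, these conclusions hold for the flow, and for the sampled algorithm with probability at least $1-C\sum_k\alpha_k^2$.

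The construction has three parts. A *block* is a small MDP whose policy we wish to keep in motion. A *driver* is a state whose features overlap slightly with those of a block. The agent returns to a driver, after long delays, until it takes an unlikely action. These visits have almost no discounted value, but each counts fully in $d^\pi$, and together they cancel the usual slowdown of a saturated softmax. The logit of a driver can therefore travel far enough to overwrite the policy in its block.

A *sensor* has two actions with exactly the same discounted value, but very different chances of continuing the episode. Its logits move only through overlap with a driver. The sensors route episodes so that the drivers take turns, and so that a block is hardly visited while it is being overwritten.

The remaining difficulty is that the blocks also learn. Any persistent drift in their own parameters would eventually defeat the drivers. When $\gamma>1/m$, there is a block in which the order of any two consecutive actions can be reversed by changing the policy elsewhere. The drivers pass through all of these reversals in each cycle, and this keeps the drift bounded.

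### 5.3 A Necessary and Sufficient Condition

Theorems 6 and 9 together give the threshold.

**Corollary 10.** *The mismatched update is robust to feature overlap at $(\gamma,m)$ if and only if $\gamma\le1/m$.*

## 6 Discussion

We close with the implications of these results and the questions that they leave.

### 6.1 Impact and Significance

Tabular convergence theorems are a natural justification for dropping the factor $\gamma^t$. For the discount factors used in practice, Corollary 10 shows that this justification does not extend to any fixed neighbourhood of the tabular features, even with two actions. Neither an expressive policy class nor an exact critic is enough. The exact gradient has no such fragility.

The location of the safe regime may be surprising, since the known bias bounds improve as $\gamma\to1$. Those bounds fix the environment first. When $\gamma$ is fixed first, a larger discount factor gives the policy in one state more influence over the best action in another, and this influence is what sustains the cycle.

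### 6.2 Limitations and Further Work

Theorem 9 is a worst-case result. Its episodes have expected length exponential in $\varepsilon^{-2}$. Theorem 7 shows that a mismatch ratio of at least $\varepsilon^{-2}$ is necessary for small $\varepsilon$, and we do not know whether a polynomial ratio suffices. The set $\Theta$ is far from the origin, and the sensors rely on exact ties, so we make no claim about zero initialisation or generic MDPs. Finally, we have not analysed entropy bonuses, clipping, adaptive step sizes, or features that change during training.

## Appendix A. Proofs

The proofs follow the order of the main text. Statements about derivatives along a trajectory hold almost everywhere. We will use the identity

$$
\sum_{a\in G}g(\pi)(s,a)=d^\pi(s)\sum_{a\in G,\ b\notin G}\pi(a\mid s)\pi(b\mid s)\big(Q^\pi(s,a)-Q^\pi(s,b)\big), \tag{2}
$$

which holds for any $G\subseteq\mathcal A(s)$ because the terms with $a,b\in G$ cancel.

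### A.1 Intermediate Results

**Proof of Lemma 4.** For the flow, $\dot u=K^{-1}\Phi\Phi^\top g=g$.

For the sampled algorithm, $\hat F=\Phi^\top\hat g$, where

$$
\hat g(s,a)=\sum_{t<H}\mathbf 1[s_t=s]\big(\mathbf 1[a_t=a]-\pi(a\mid s)\big)\sum_{t\le t'<H}\gamma^{t'-t}r(s_{t'},a_{t'}),
$$

with an extra factor $\gamma^t$ for the exact gradient. This has mean $g(\pi)$. Its norm is at most a constant times $H$, so its second moment is bounded uniformly in $\pi$.

We have $u_{k+1}=u_k+\alpha_k\hat g_k$. Let $W_k=\sum_{i<k}\alpha_i(\hat g_i-g(\pi_{\theta_i}))$. Doob's inequality gives $\mathbb E\sup_k\|W_k\|_2^2\le C\sum_k\alpha_k^2$.

Put $\tau_k=\sum_{i<k}\alpha_i$, let $z(\tau)=Ku_k$ on $[\tau_k,\tau_{k+1})$, and let $u(\tau)=u_0+\int_0^\tau g(\pi_{\tau'})\,d\tau'$. Then $u(\tau_k)=u_k-W_k$. The rows of $K$ have $\ell_1$-norm at most $2$, so we may take

$$
\omega=2\sup_k\|W_k\|_\infty+2\sup_k\alpha_k\cdot\sup_\pi\|g(\pi)\|_\infty.\qquad\square
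$$

**Proof of Lemma 5.** Shift time so that the hypothesis holds from $\tau=0$. Fix $T\ge1$. Below, $c$ and $C$ denote positive constants that do not depend on $T$. We only use that the state weights in (1) lie in $[c,C]$. For each state $s'$, define

$$
U=\max_{\tau\le T}\|u(\tau)\|_\infty,\qquad\Lambda=e^{2\varepsilon U+2\omega},\qquad Z_{s'}=\sum_a e^{u(s',a)},\qquad I_{s'}=\int_0^T\frac{d\tau}{Z_{s'}}.
$$

On $[0,T]$ we have $\|z-u\|_\infty\le\varepsilon U+\omega$, and hence

$$
\frac{e^{u(s',a)}}{\Lambda Z_{s'}}\le\pi(a\mid s')\le\frac{\Lambda e^{u(s',a)}}{Z_{s'}},\qquad\Big|\frac{d}{d\tau}e^{-u(s',a)}\Big|\le\frac{C\Lambda}{Z_{s'}}. \tag{3}
$$

*Step 1: $u$ grows logarithmically.* Integrating (3) gives $e^{-u(s',a)}\le C(1+\Lambda I_{s'})$ on $[0,T]$. Since $\sum_a u(s',a)$ is constant, it follows that

$$
|u(s',a)|\le C+(m-1)\log(1+\Lambda I_{s'}). \tag{4}
$$

The same conservation law gives $Z_{s'}\ge c$, so $I_{s'}\le CT$. Thus $U\le C+(m-1)(2\varepsilon U+\log T)$. By the bound on $\varepsilon$,

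$$
U\le C+2m\log T,\qquad\Lambda\le CT^{4m\varepsilon}\le CT^{1/(5m)}. \tag{5}
$$

*Step 2: $I_s$ is large.* By (4), $Z_s\le C(1+\Lambda I_s)^{m-1}$ on $[0,T]$. Therefore $T\le I_s\max_{\tau\le T}Z_s\le C(1+\Lambda I_s)^m$, which gives

$$
I_s\ge\Lambda^{-1}(cT^{1/m}-1). \tag{6}
$$

*Step 3: the actions in $B$ usually have negative advantage.* For $b\in B$, we have $A^\pi(s,b)\le-c_0\pi(G\mid s)+C\pi(B\mid s)$. Hence there is a constant $p>0$ such that $A^\pi(s,b)\le-c_0/2$ whenever $\pi(B\mid s)\le p$. Let $I'$ be the part of the integral $I_s$ that comes from times with $\pi(B\mid s)>p$.

By (2), the sum $\sum_{a\in G}u(s,a)$ has derivative at least $c\,\pi(G\mid s)\pi(B\mid s)\ge0$. In particular, $\max_{a\in G}u(s,a)\ge-C$, and (3) gives $\pi(G\mid s)\ge c/(\Lambda Z_s)$. At the times counted by $I'$, the derivative of the sum is therefore at least $c/(\Lambda Z_s)$. The sum changes by at most $2mU$, so $I'\le C\Lambda U$.

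*Step 4: conclusion.* Let $b\in B$. Whenever $\pi(B\mid s)\le p$, the derivative of $e^{-u(s,b)}$ is at least $c/(\Lambda Z_s)$. At other times we use (3). Together with (6), this shows that at time $T$,

$$
e^{-u(s,b)}\ge c\Lambda^{-1}(I_s-I')-C\Lambda I'\ge c\Lambda^{-2}T^{1/m}-C\Lambda^2(1+U).
$$

By (3), (5), and $Z_s\ge c$,

$$
\frac1{\pi_T(b\mid s)}\ge cT^{2/(5m)}-CT^{1/(5m)}(1+\log T),
$$

which tends to infinity. $\square$

### A.2 Convergence

**Proof of Theorem 6.** Let $\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a)$. Let $\Delta$ be the largest gap among pairs for which $\pi_\tau(a\mid s)$ does not tend to zero. Let

$$
\bar H=\max_{\pi,s}\ \mathbb E_\pi\Big[\sum_{t<H}\gamma^t\ \Big|\ s_0=s\Big].
$$

Our termination assumption gives $\bar H<1/(1-\gamma)$. Since $\gamma\le1/m$, this implies $\gamma\bar H<1/(m-1)$.

Telescoping the Bellman equation shows that $V^\star(s)-V^\pi(s)$ is the expected discounted sum of the gaps incurred by $\pi$ from $s$. In every state, the mean gap under $\pi_\tau$ is at most $\Delta+o(1)$. Hence

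$$
0\le V^\star-V^{\pi_\tau}\le\bar H\Delta+o(1),\qquad0\le Q^\star-Q^{\pi_\tau}\le\gamma\bar H\Delta+o(1).
$$

It therefore suffices to show that $\Delta=0$.

Suppose $\Delta>0$, and let $(s,b_0)$ be a pair that attains it. The gaps in state $s$ take at most $m$ values in $[0,\Delta]$, including both endpoints. Two consecutive values thus differ by at least $\Delta/(m-1)$. Let $G$ consist of the actions whose gap is at most the smaller of these, and let $B$ be the rest, so that $b_0\in B$. For $a\in G$ and $b\in B$,

$$
Q^{\pi_\tau}(s,a)-Q^{\pi_\tau}(s,b)\ge\Big(\frac1{m-1}-\gamma\bar H\Big)\Delta-o(1).
$$

Lemma 5 gives $\pi_\tau(b_0\mid s)\to0$, which is a contradiction. The last sentence of the theorem follows from Lemma 4. $\square$

**Proof of Theorem 7.** Let $g_\gamma$ be the vector in (1) with $d_\gamma^\pi$ in place of $d^\pi$. Let $g$ be the vector for the update under consideration, and put $\kappa=1$ for the exact gradient. Each coordinate of $g$ is that of $g_\gamma$ times a number in $[1,\kappa]$. Thus $g_\gamma\cdot g$ is at least $\|g_\gamma\|_2^2$ and at least $\|g\|_2^2/\kappa$, and so is at least their geometric mean. Since $K-I$ has operator norm at most $\varepsilon$,

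$$
\nabla J\cdot F=g_\gamma^\top Kg\ge(\kappa^{-1/2}-\varepsilon)\|g_\gamma\|_2\|g\|_2\ge c\|\nabla J\|_2^2
$$

for some $c>0$.

The functions $J$ and $F$ are bounded. Moreover, $\nabla J$ is bounded and Lipschitz, because $J$ is smooth on the compact set of policies and the softmax has bounded first and second derivatives. Along the flow, $\|\nabla J\|_2^2$ is therefore integrable and uniformly continuous, and so tends to zero.

For the sampled algorithm, we use Proposition 3 of Bertsekas and Tsitsiklis (2000), in the following form. Suppose $J$ is bounded with Lipschitz gradient, the mean update $F$ is bounded and satisfies $\nabla J\cdot F\ge c\|\nabla J\|_2^2$, and the noise has conditional mean zero and bounded conditional variance. Then, under our step-size conditions, $\nabla J(\theta_k)\to0$ almost surely.

In either case $g_\gamma\to0$, since $K$ is positive definite. Every limit policy thus has zero advantage on its support. Its value function then equals that of any deterministic policy within its support, so $V^{\pi_\tau}$ has finitely many accumulation points. The path $V^{\pi_\tau}$ is continuous for the flow. For the sampled algorithm, its jumps tend to zero almost surely, because $\sum_k\alpha_k^2\,\mathbb E\|\hat F_k\|_2^2<\infty$. Hence $V^{\pi_\tau}$ converges to some $\bar V$, and $Q^{\pi_\tau}$ converges to $\bar Q=r+\gamma P\bar V$.

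In each state where $\bar Q(s,\cdot)$ is not constant, apply Lemma 5 with $G=\arg\max_a\bar Q(s,a)$. This gives $\bar V(s)=\max_a\bar Q(s,a)$ for all $s$, so $\bar V=V^\star$. $\square$

### A.3 Shared Parameters

**Proof of Proposition 8.** The states are $p_i$ and $q_i^b$, for $i\in\{1,2\}$ and $b\in\{\pm1\}$, and $\mu$ is uniform. The actions are $a\in\{\pm1\}$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

In $p_i$, action $a$ has feature $ae_{3-i}/2$, gives no reward, and leads to $q_i^a$. In $q_i^b$, action $a$ has feature $ae_i/2$, gives reward $r_iab$, and ends the episode. We take $r_1=1$ and $r_2=-(1+\gamma)/2$.

Let $\xi_i=\tanh(\theta_i/2)$, which is the mean action in a state that uses $\theta_i$. Episodes that start in $q_i^{+1}$ and $q_i^{-1}$ make opposite contributions to both the update and the return. The remaining episodes give

$$
\dot\theta_1=\tfrac16(r_1+\gamma r_2)\,\xi_1'\xi_2=\tfrac{(1-\gamma)(2+\gamma)}{12}\,\xi_1'\xi_2,\qquad
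\dot\theta_2=\tfrac16(r_2+\gamma r_1)\,\xi_1\xi_2'=-\tfrac{1-\gamma}{12}\,\xi_1\xi_2'.
$$

Since $\xi_i'\sinh\theta_i=\xi_i$, the quantity $\cosh\theta_1+(2+\gamma)\cosh\theta_2$ is conserved. Its non-trivial level sets are closed curves around the origin, and the origin is the only fixed point. Every other solution is therefore periodic. The expected undiscounted return is $(1-\gamma)\xi_1\xi_2/12$, and $J$ is $\gamma$ times this. Both change sign along each orbit. $\square$

### A.4 Nearly Tabular Features

We prove Theorem 9 in five parts. Fix $\beta\in(1/m,\gamma)$.

#### A.4.1 Blocks

The states of a *block* are the $n=(m+1)!$ permutations of $\{0,\dots,m\}$. Let $\sigma_a$ be the transposition of $0$ and $a$. In state $s$, action $a\in\{1,\dots,m\}$ gives reward $-(a-1)$. It leads to $\sigma_as$ with probability $\beta/\gamma$, and otherwise ends the episode. Values in a block are thus discounted at rate $\beta$, and lie in $[-(m-1)/(1-\beta),0]$. The *home policy* always takes action $1$, and has value zero everywhere.

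A *task* is a triple $(s,a,b)$ of a state and two actions with $|a-b|=1$.

**Lemma 11.** *For each task $(s,a,b)$, there is a deterministic block policy that takes $a$ in $s$, satisfies $Q(s,a)>Q(s,b)$, and has average value at most $-1/n$ over the block. If $b=a-1$, then it also has $V(\sigma_bs)=-(m-1)/(1-\beta)$.*

*Proof.* Suppose $b=a+1$. Take action $a$ in $s$, action $m$ in $\sigma_bs$, and action $1$ elsewhere. From $\sigma_as$, the agent alternates between $\sigma_as$ and $\sigma_1\sigma_as$ using action $1$. Indeed, neither state is $\sigma_bs$, and the second equals $s$ only if $a=1$. Hence $Q(s,a)=-(a-1)$, while $Q(s,b)\le-a$.

Suppose $b=a-1$, so that $a\ne1$ and $b\ne m$. The five states

$$
s,\quad\sigma_as,\quad\sigma_1\sigma_as,\quad\sigma_bs,\quad\sigma_m\sigma_bs
$$

are distinct. To see this, note that $\sigma_a$ and $\sigma_1\sigma_a$ send $0$ to $a$, that $\sigma_b$ and $\sigma_m\sigma_b$ send $0$ to $b$, and that the members of each pair have different parity. Take action $a$ in $s$, action $m$ in the last two states, and action $1$ elsewhere. Then $V(\sigma_as)=0$ and $V(\sigma_bs)=-(m-1)/(1-\beta)$, so

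$$
Q(s,a)-Q(s,b)=-1+\frac{\beta(m-1)}{1-\beta}=\frac{\beta m-1}{1-\beta}>0.
$$

In both cases, $V(\sigma_bs)\le-1$ and $V\le0$, which gives the bound on the average. $\square$

To each of these policies we attach a *pattern*, which is a vector indexed by the state-action pairs of a block. The home pattern $y^{\mathrm{home}}$ is $0$ on action $1$ and $-4$ on other actions. The pattern of a task $(s,a,b)$ is $0$ on the actions taken by its policy, $-1$ on $(s,b)$, and $-4$ elsewhere.

#### A.4.2 The Schedule

We use three blocks, indexed modulo $3$, and $N=6(m-1)n$ drivers, indexed modulo $N$. Driver $i$ *writes* block $i$ and *reads* block $i-1$. Assign a task to each driver so that the drivers writing any one block receive every task exactly once. Let $y^i$ be the pattern of the task of driver $i$.

Each driver will have a position $x_i\in\mathbb R$. At $x\in\mathbb R^N$, the pattern of a block is defined to be

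$$
y(x)=y^{\mathrm{home}}+\sum_{i\text{ writes the block}}x_i\,(y^i-y^{\mathrm{home}}).
$$

Let $e_i$ denote the standard basis vectors. The move *raise $i$* is the directed edge from $e_{i-1}$ to $e_{i-1}+e_i$. The move *lower $i$* is the directed edge from $e_i+e_{i+1}$ to $e_{i+1}$. The sequence

$$
\dots,\ \text{raise }i,\ \text{lower }i-1,\ \text{raise }i+1,\ \text{lower }i,\ \dots
$$

is a simple cycle of $2N$ edges in the unit cube. Number these edges periodically as $E_j$. They have the following properties.

- Any three consecutive moves belong to three different drivers.
- Edges that are not adjacent in the cycle are at $\ell_\infty$-distance $1$.
- Along raise $i$, block $i-1$ has pattern $y^{i-1}$.
- Along lower $i$, block $i-1$ has the home pattern, and block $i+1$ has pattern $y^{i+1}$.

Define the *progress* of move $j$ by $\ell_j(x)=x_i-1$ if it is raise $i$, and by $\ell_j(x)=-x_i$ if it is lower $i$. This increases from $-1$ to $0$ along $E_j$. Put

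$$
\rho=\frac1{4m^2},\qquad h=\frac{\rho}{32N},
$$

and let $\eta\in(0,h/2]$ be a constant that we fix in A.4.5. Define the axis-parallel box

$$
X_j=\{x:\ \mathrm{dist}_\infty(x,E_j)\le h,\ \ \ell_j(x)\le0,\ \ \ell_{j-1}(x)\ge-\eta\},
$$

and let $X_j^+$ be the set of points within $\ell_\infty$-distance $\eta$ of $X_j$. A point of $X_j$ lies in no enlarged box other than $X_{j-1}^+$, $X_j^+$, and $X_{j+1}^+$.

#### A.4.3 The MDP and the Features

Let $M$ be large, and put

$$
L=\log M,\qquad\delta=e^{-6M},\qquad\nu=\frac{\gamma\delta}{1-\gamma+\gamma\delta}.
$$

From now on, asymptotic notation refers to $M\to\infty$ with $m,\gamma,\beta,\eta$ fixed, and is uniform over times and trajectories. Rewards that are not specified are zero.

**Waiting states.** A waiting state for $s'$ has one action. It moves to $s'$ with probability $\delta$, and otherwise stays in place. It reaches $s'$ almost surely, and its value is $\nu V^\pi(s')$.

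**Drivers.** Driver $i$ has two actions. The action *stay* ends the episode with probability $\delta$, and otherwise enters a waiting state for driver $i$. The action *go* gives reward $\gamma/(2n)$, and moves to a uniformly random state of block $i-1$.

**Sensors.** Each move $j$ has a chain of $2N$ sensors, one for each face of $X_j$. The successor of the last sensor is the driver of move $j$. A sensor with successor $s'$ has two actions. The action *yes* enters a waiting state for $s'$. The action *no* moves directly to $s'$ with probability $\nu$, and otherwise ends the episode. Both actions have value $\gamma\nu V^\pi(s')$, so $g(\pi)$ vanishes at every sensor, for every $\pi$.

The initial distribution gives mass $\delta$ to each state that is not the head of a chain, and divides the rest equally among the $2N$ heads. It has full support, every policy ends the episode almost surely, and the number of states depends only on $m$.

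**Features.** Write the constraint for the face of sensor $p$ as $\zeta_p(x_i-c_p)\ge0$, where $\zeta_p=\pm1$ and $|c_p|\le2$. We say that $p$ *watches* driver $i$. Let $K$ be symmetric with unit diagonal, and let its only other non-zero entries be

$$
K_{(i,\mathrm{stay}),(s,a)}=\frac LM\big(y^i-y^{\mathrm{home}}\big)(s,a),\qquad K_{(i,\mathrm{stay}),(p,\mathrm{yes})}=\frac{\zeta_p}{\sqrt M},
$$

and their transposes, where $s$ is in block $i$ and $p$ watches driver $i$. The rows of $K-I$ have norm $O(M^{-1/2})$. Hence $\Phi=K^{1/2}$ is $\varepsilon$-tabular for large $M$.

**Coordinates.** Define the positions $x_i$, and an *offset* $v$ on each block, by

$$
x_i=\frac{u(i,\mathrm{stay})}M-1,\qquad v=u-Ly^{\mathrm{home}}+L\sum_{i\text{ writes the block}}(y^i-y^{\mathrm{home}}).
$$

On each block, we then have

$$
Ku=v+Ly(x). \tag{7}
$$

Let $u^\circ$ be the point at which $x$ is the first endpoint of $E_0$, all offsets vanish,

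$$
u^\circ(i,\mathrm{go})=-u^\circ(i,\mathrm{stay}),\qquad u^\circ(p,\mathrm{yes})=-\zeta_p\sqrt M\,(1+c_p),
$$

and the remaining coordinates are zero. Let $\Theta=\{\theta:\|K^{-1}\Phi\theta-u^\circ\|_\infty<1\}$.

Fix a $1$-trajectory that starts in $\Theta$. The sensor coordinates of $u$ never change. If $p$ watches driver $i$, then at all times

$$
\big|z(p,\mathrm{yes})-z(p,\mathrm{no})-\sqrt M\,\zeta_p(x_i-c_p)\big|\le4. \tag{8}
$$

We now measure time in units of $M$, so that $\dot x_i=g(i,\mathrm{stay})$ and $\dot v=Mg$.

For a block state $s$ and $0\le q\le m$, let

$$
S_q(s)=\sum_{a\le q}v(s,a),\qquad\lambda_q=\rho L\,q(m-q).
$$

Then $S_0=0$, and $S_m$ is constant in time with $|S_m|\le m$. We will show that the bounds

$$
|S_q(s)|\le\lambda_q\qquad\text{for all block states }s\text{ and }1\le q<m \tag{9}
$$

hold forever. They imply $\|v\|_\infty\le L/8+O(1)$.

#### A.4.4 Local Estimates

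**Lemma 12.** *There are positive constants $c_1,C_1,c_2$, independent of $\eta$ and $M$, such that the following holds for large $M$ whenever (9) holds and $x$ lies in one of the boxes.*

*(a) If $x\in X_j^+$, then $0\le\dot\ell_j\le C_1$. If $x\in X_j$, then $\dot\ell_j\ge c_1$. If $x$ lies in neither of the two enlarged boxes of driver $i$, then $|\dot x_i|=O(M^{-2})$.*

*(b) Let $1\le q<m$, and suppose $S_q(s)\ge\lambda_q-\rho L/2$. Then $\dot S_q(s)\le O(M^{-\rho/2})$. Moreover, there is a move $j$, depending only on $s$ and $q$, such that $\dot S_q(s)\le-c_2M^{\rho/2}$ if $x\in X_j$. The same statements hold for $-S_q(s)$, with a different move.*

*Proof.* We estimate the visit counts and the block policies, and then substitute them into (2).

*Traffic through the drivers.* The sum $u(i,\mathrm{stay})+u(i,\mathrm{go})$ is constant and $O(1)$. The sensor coordinates of $u$ are $O(\sqrt M)$, and the block coordinates are $O(L)$. Hence

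$$
z(i,\mathrm{stay})-z(i,\mathrm{go})=2M(1+x_i)+O(1)\in[M,5M].
$$

It follows that $\pi(\mathrm{stay}\mid i)\ge1/2$ and $\pi(\mathrm{go}\mid i)\ge\delta$.

Let $f_i=d^\pi(i)\pi(\mathrm{go}\mid i)$, which is the probability that an episode takes *go* in driver $i$. An episode that reaches this driver does so with probability

$$
\frac{\pi(\mathrm{go}\mid i)}{\pi(\mathrm{go}\mid i)+\delta\,\pi(\mathrm{stay}\mid i)}\ge\frac12.
$$

If $x\in X_j$, then by (8) each sensor in chain $j$ is passed with probability at least $1/(1+e^4)$. If $x\notin X_j^+$, then some sensor in that chain is passed with probability at most $e^{4-\eta\sqrt M}+\nu$. The initial mass outside the heads is $O(\delta)$. Therefore

$$
\begin{aligned}
f_i&\ge c_3:=(1+e^4)^{-2N}/(8N)&&\text{if }x\text{ is in a box of driver }i,\\
f_i&=O(M^{-2})&&\text{if }x\text{ is in neither enlarged box of driver }i.
\end{aligned}\tag{10}
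$$

*Traffic through the blocks.* Let $f$ be the sum of $f_i$ over the drivers that read a given block. Each state $s$ of that block satisfies

$$
\frac fn\le d^\pi(s)\le\frac{f+n\delta}{1-\beta/\gamma}. \tag{11}
$$

*Block policies.* Suppose $x\in X_j^+$, and consider a block whose pattern has a constant value $y$ along $E_j$. The point $x$ is within $2h$ of $E_j$, and the entries of each $y^i-y^{\mathrm{home}}$ are at most $4$ in absolute value. By (7), the logits of this block satisfy

$$
\|z-v-Ly\|_\infty\le8NhL+1=\rho L/4+1. \tag{12}
$$

With (9), this gives $\|z-Ly\|_\infty\le L/4$. Actions with pattern value $-4$ thus have probability at most $M^{-3}$, and an action with pattern value $-1$ has probability at most $M^{-1/2}$. The block policy and its values are therefore within $o(1)$ of those of the deterministic policy attached to $y$.

*Part (a).* Let $\bar V$ be the average value over block $i-1$. Since $Q^\pi(i,\mathrm{stay})=O(\nu)$, identity (2) gives

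$$
\dot x_i=f_i\,\pi(\mathrm{stay}\mid i)\Big(-\frac{\gamma}{2n}-\gamma\bar V+O(\nu)\Big).
$$

In the enlarged box of raise $i$, we have $\bar V\le-1/n+o(1)$ by Lemma 11, so the last factor is at least $\gamma/(4n)$. In the enlarged box of lower $i$, we have $\bar V=o(1)$, so it is at most $-\gamma/(4n)$. Its absolute value is always at most $2m/(1-\gamma)$. By (10), part (a) holds with $c_1=c_3\gamma/(8n)$ and $C_1=2m/(1-\gamma)$.

*Part (b).* Omitting $s$ from the notation, (2) gives

$$
\dot S_q=M\,d^\pi(s)\sum_{a\le q<b}\pi_a\pi_b\,(Q_a-Q_b). \tag{13}
$$

If $x$ is in no enlarged box of a driver that reads the block of $s$, then $|\dot S_q|=O(1/M)$ by (10) and (11).

Otherwise, (12) applies to this block, with either the home pattern or the pattern of a task. Every term of (13) that involves an action with pattern value $-4$ contributes $O(M^{-2})$. This covers all terms, unless the task is $(s,q,q+1)$ or $(s,q+1,q)$. In those cases, the term with actions $q$ and $q+1$ remains.

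Let $D=v(s,q)-v(s,q+1)=2S_q-S_{q-1}-S_{q+1}$. Since $2\lambda_q-\lambda_{q-1}-\lambda_{q+1}=2\rho L$, the hypothesis of (b) and the bounds (9) give $D\ge\rho L-m$.

For the task $(s,q,q+1)$, estimate (12) gives

$$
M\pi_{q+1}\le M\pi_{q+1}/\pi_q\le e^{-D+\rho L/2+2}=O(M^{-\rho/2}).
$$

The remaining term is thus $O(M^{-\rho/2})$.

For the task $(s,q+1,q)$, Lemma 11 shows that $Q_q-Q_{q+1}$ is negative and bounded away from zero. The remaining term is thus negative, which completes the proof of the first claim. In this case we also have $\pi_{q+1}\ge1/2$, and

$$
M\pi_q/\pi_{q+1}\ge e^{D-\rho L/2-2}\ge e^{-m-2}M^{\rho/2}.
$$

Let $i-1$ be the driver that writes this task to the block of $s$, and let $j$ be raise $i$. For $x\in X_j$, we have $d^\pi(s)\ge c_3/n$ by (10) and (11). Hence $\dot S_q\le-c_2M^{\rho/2}$.

For $-S_q$, we have $D\le-\rho L+m$, and the two tasks exchange roles. $\square$

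#### A.4.5 The Cycle Persists

**Proof of Theorem 9.** Fix

$$
\eta=\frac{h}{2(1+2C_1/c_1)},
$$

and take $M$ large. Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $\ell_j=0$. We call $[t_j,t_{j+1}]$ *phase $j$*.

*Step 1: as long as (9) holds, $x\in X_j$ throughout phase $j$.* Initially, $x$ is within $1/M$ of the first endpoint of $E_0$, and so lies in the interior of $X_0$. Suppose the claim holds up to some time. By Lemma 12(a), each phase so far has lasted at most $2/c_1$. In phase $j$, only the drivers of moves $j-1$, $j$, and $j+1$ can have speed greater than $O(M^{-2})$, and these three drivers are distinct.

Consider one driver and one of its moves $j$.

- In phase $j-1$, its speed is $O(M^{-2})$ unless $x\in X_j^+$. This requires $\ell_{j-1}\ge-2\eta$, which lasts for time at most $2\eta/c_1$. The driver therefore moves by at most $2\eta C_1/c_1+o(1)$.
- In phase $j$, it moves monotonically until $\ell_j=0$.
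- In phase $j+1$, we have $\dot\ell_j\ge-O(M^{-2})$, and $|\dot\ell_j|=O(M^{-2})$ whenever $\ell_j>\eta$. Hence $-o(1)\le\ell_j\le\eta+o(1)$.
- After that, it moves by $o(1)$ in total until the phase before its next move, since fewer than $2N$ phases intervene.

Outside its own moves, each driver is thus within $\eta+2\eta C_1/c_1+o(1)=h/2+o(1)$ of its value on the current edge. The same bounds cover the first cycle, since the initial error is $o(1)$. In phase $j$, it follows that

$$
\mathrm{dist}_\infty(x,E_j)\le h/2+o(1),\qquad\ell_{j-1}\ge-o(1).
$$

So every constraint of $X_j$ other than $\ell_j\le0$ holds strictly. When $\ell_j$ reaches zero, $x$ lies in the interior of $X_{j+1}$. By continuity, the claim cannot fail while (9) holds. By Lemma 12(a), each complete phase lasts between $1/(2C_1)$ and $2/c_1$.

*Step 2: (9) holds forever.* Initially $|S_q|\le m$, whereas $\lambda_q\ge\rho L$ for $1\le q<m$. Suppose equality first occurs in (9) at time $t^\star$. By the symmetry in Lemma 12(b), we may assume that $S_q(s)=\lambda_q$. Let $t'$ be the last earlier time at which $S_q(s)=\lambda_q-\rho L/2$.

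On $[t',t^\star]$, Lemma 12(b) gives $\dot S_q(s)\le O(M^{-\rho/2})$. The length of this interval is therefore at least a constant times $M^{\rho/2}$. By Step 1, it contains a complete phase of the move specified in Lemma 12(b). During that phase, $S_q(s)$ falls by at least $c_2M^{\rho/2}/(2C_1)$, which exceeds $\rho L/2$. This contradicts the fact that $S_q(s)$ stays in $[\lambda_q-\rho L/2,\lambda_q]$ on $[t',t^\star]$.

*Step 3: the three properties.* We have shown that the phases repeat forever. During raise $i$, block $i-1$ is within $o(1)$ of a task policy, by (12). During lower $i$, the same is true of block $i+1$. Every task policy has a state with value at most $-1$, while $V^\star=0$ on the blocks. This proves property 1.

Next, let driver $i-1$ have a task $(s,a,a-1)$, and consider the state $\sigma_{a-1}s$ in block $i-1$. During raise $i$, its value is within $o(1)$ of the minimum $-(m-1)/(1-\beta)<-1$. During lower $i$, its value is within $o(1)$ of the maximum $0$. This proves property 2.

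Finally, consider the moment in phase $j$ at which $\ell_j=-1/2$, and let $i$ be the driver of move $j$. At this moment, $x$ lies in no enlarged box other than $X_j^+$. Rewards arise only from *go* actions and within blocks. By (10), the expected undiscounted return is

$$
f_i\Big(\frac{\gamma}{2n}+\tilde V\Big)+o(1),
$$

where $f_i\ge c_3$ and $\tilde V$ is the average undiscounted value over block $i-1$. We have $\tilde V\le-1/n+o(1)$ during raise $i$, and $\tilde V=o(1)$ during lower $i$. The return is therefore below $-c_3\gamma/(4n)$ and above $c_3\gamma/(4n)$ at arbitrarily late times. This proves property 3. $\square$
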